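\documentclass[12pt,reqno]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\Tr}{{\rm Tr\,}}
\newcommand{\re}{{\rm Re\,}}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Exit sets and strong comparison]{Exit sets and the necessity of strong comparison in stochastic exit time control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controlled diffusion can be stopped on leaving any Borel set between a domain and its closure. Rokhlin observed that, under the Strong Comparison Result for the Hamilton-Jacobi-Bellman equation, this choice does not affect the value function inside the domain. We prove the converse for discounted problems with Lipschitz, possibly degenerate, dynamics in an arbitrary domain, provided that the data satisfy Filippov's convexity condition and all filtrations are admitted. Without convexity or comparison we construct a Borel set for which, on every filtration, the value function is the smallest viscosity solution and satisfies Bellman's principle. The domain and its closure can both fail to have these properties, even for smooth data on a Brownian filtration.
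\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
A degenerate diffusion can touch the boundary of a domain $G$, or slide along it, without leaving $\overline G$. An exit time problem must therefore specify which boundary points stop the process. Rokhlin \cite{Rok14} allows every such convention: the process is stopped on leaving a Borel set $\widehat G$ with $G\subseteq\widehat G\subseteq\overline G$. We call $\widehat G$ an \emph{exit set}. The Dirichlet problem for the Hamilton-Jacobi-Bellman (HJB) equation does not involve $\widehat G$. Suppose that it satisfies the Strong Comparison Result (SCR): subsolutions do not exceed supersolutions in $G$. By the Stochastic Perron Method of Bayraktar and S\^irbu \cite{BaySir13}, it is proved in \cite{Rok14} that the value function $v_{\widehat G}$ then coincides in $G$ with any viscosity solution. In particular, it does not depend on $\widehat G$ there.

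We ask what the exit set does when the SCR is not assumed, and whether the last implication can be reversed. Let $\underline w$ be the smallest viscosity supersolution and $\overline u$ the largest viscosity subsolution. Our answer is that there are exit sets $\widehat G_-$, $\widehat G_+$, independent of the initial point, such that
\begin{equation} \label{eq:1.1}
\underline w=v_{\widehat G_-}\le v_{\widehat G}\le v_{\widehat G_+}=\overline u\quad\text{on }\overline G
\end{equation}
for all $\widehat G$. The first equality holds on every filtration. The last one holds under a convexity condition and on a suitable filtration. No regularity of $\partial G$ and no non-degeneracy are required. Thus, for convex data, every failure of comparison is witnessed by two exit time problems which differ only in their exit sets. Any problem can be convexified without changing its Hamiltonian, so this gives a criterion for the SCR for all HJB equations of the class considered.

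The closest earlier work known to us is that of Barles and Perthame \cite{BarPer87}, \cite{BarPer88}. They represent extremal solutions of first order problems by choosing, along each trajectory, one of its boundary instants. For degenerate second order equations, sufficient conditions for the SCR were found in \cite{BarBur95}, \cite{BarRou98}, \cite{Cha04}. They restrict both the boundary and the dynamics near it. In the linear case the role of the exit times from $G$ and $\overline G$ goes back to \cite{StrVar72}; see also \cite{HanSonWan}. Recently Criens, Park and Park \cite{CriParPar} identified a value function with an extremal solution for uniformly elliptic equations in domains with an exterior ball condition. There non-uniqueness comes from measurable coefficients rather than from the boundary.

Intermediate exit sets are needed for two reasons. First, $v_G$ and $v_{\overline G}$ can agree in $G$ for all rewards although the SCR fails for some of them. Second, the dynamic programming principle (DPP) always holds for $\widehat G_-$, but can fail for both $G$ and $\overline G$. This does not contradict the general DPP of \cite{ElKTan}, which concerns the filtration of the driving Brownian motion and the weak and relaxed formulations. Here, as in \cite{Rok14}, the filtration is fixed but arbitrary.

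Section \ref{sec:2} contains the definitions and the criterion (Theorem \ref{th:1}). The two equalities in (\ref{eq:1.1}) are proved in Sections \ref{sec:3} and \ref{sec:4}, and the counterexample to the DPP in Section \ref{sec:5}. In Section \ref{sec:6} we deduce Theorem \ref{th:1}, examine its hypotheses, and describe all domains in which the SCR holds for a class of semilinear equations.

\section{Exit sets and their value functions}
\label{sec:2}
A \emph{basis} is a probability space with a filtration $\mathbb F=(\mathscr F_t)_{t\ge 0}$, satisfying the usual conditions, and an $m$-dimensional $\mathbb F$-Brownian motion $W$. Controls are progressively measurable processes $\alpha$ with values in a compact subset $A$ of a Euclidean space. The state $X=X^{x,\alpha}$ solves
$$ dX_t=b(X_t,\alpha_t)\,dt+\sigma(X_t,\alpha_t)\,dW_t,\quad X_0=x.$$
Throughout, $b$ and $\sigma$ are continuous on $\mathbb R^d\times A$ and Lipschitz in $x$ uniformly in $a$, the set $G\subseteq\mathbb R^d$ is open and connected, and $\beta>0$. The rewards $f:\overline G\times A\to\mathbb R$ and $g:\partial G\to\mathbb R$ are bounded and continuous. We extend them, with these properties, to all $x\in\mathbb R^d$. For a bounded Borel function $w$ put
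$$ Z_t(w)=\int_0^t e^{-\beta s}f(X_s,\alpha_s)\,ds+e^{-\beta t}w(X_t),$$
where the last term is zero for $t=\infty$. Given an exit set, let
$$\tau=\inf\{t\ge 0:X_t\notin\widehat G\},\quad J(x,\alpha)=\E Z_\tau(g),\quad v_{\widehat G}(x)=\sup_\alpha J(x,\alpha),\quad x\in\overline G.$$

Write $\mathcal L^a\varphi=b(\cdot,a)\cdot\varphi_x+\frac12\Tr(\sigma\sigma^T(\cdot,a)\varphi_{xx})$ and
$$H(x,p,P)=\sup_{a\in A}\Bigl[f(x,a)+b(x,a)\cdot p+\tfrac12\Tr(\sigma\sigma^T(x,a)P)\Bigr].$$
The Dirichlet problem is
\begin{equation} \label{eq:2.1}
\beta v-H(x,v_x,v_{xx})=0\ \text{ in }G,\qquad v=g\ \text{ on }\partial G.
\end{equation}

\begin{definition}
A bounded upper semicontinuous (usc) function $u$ on $\overline G$ is a \emph{viscosity subsolution} of (\ref{eq:2.1}) if $\beta u(x)\le H(x,\varphi_x(x),\varphi_{xx}(x))$ whenever $\varphi\in C^2(\mathbb R^d)$, $x$ is a local maximum point of $u-\varphi$ on $\overline G$, and either $x\in G$ or $u(x)>g(x)$. A bounded lower semicontinuous (lsc) \emph{viscosity supersolution} is defined by using minima and reversing both inequalities. A bounded function is a \emph{viscosity solution} if its usc envelope is a subsolution and its lsc envelope is a supersolution. The SCR is the assertion that $u\le w$ on $G$ for all subsolutions $u$ and supersolutions $w$.
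\end{definition}

\begin{lemma} \label{lem:1}
There exist a smallest viscosity supersolution $\underline w$ and a largest viscosity subsolution $\overline u$. Both are viscosity solutions.
\end{lemma}
\begin{proof}
This is Ishii's argument \cite[Section 4]{CraIshLio92}. Put $M=\max\{\|f\|_\infty/\beta,\|g\|_\infty\}$. The constant $M$ is a supersolution. Testing with $-\delta\log(1+|x|^2)$ and letting $\delta\to0$, we see that every supersolution is at least $-M$. By stability, the lsc envelope $\underline w$ of the infimum of all supersolutions is a supersolution.

Suppose that the usc envelope of $\underline w$ violates the subsolution condition at $x_0$, with $\varphi$ touching it strictly from above. Take a small ball around $x_0$ and then a small $\delta>0$. The function $\varphi-\delta$ is a classical supersolution in the ball, exceeds $g$ on the part of $\partial G$ in the ball, and exceeds $\underline w$ near the sphere. Replacing $\underline w$ by $\underline w\wedge(\varphi-\delta)$ in the ball contradicts minimality. The case of $\overline u$ is symmetric.
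\end{proof}

We recall the objects of \cite{Rok14}. Start the state at a stopping time $\rho_1$ from a bounded $\mathscr F_{\rho_1}$-measurable point of $\overline G$. A function $w\in C_b(\overline G)$ with $w\ge g$ on $\partial G$ is a \emph{stochastic supersolution} if, for every such initial condition and every control,
$$\E(Z_{\rho_2}(w)|\mathscr F_{\rho_1})\le Z_{\rho_1}(w)$$
for all stopping times $\rho_2$ between $\rho_1$ and the exit time from $\widehat G$. For a \emph{stochastic subsolution} both inequalities are reversed and ``every control'' becomes ``some control''. Let $u_-$ be the supremum of stochastic subsolutions and $w_+$ the infimum of stochastic supersolutions.

The following is proved in \cite[Sections 3, 4]{Rok14} for any basis and exit set, without the SCR. The function $u_-$ is a viscosity supersolution, $w_+$ is a viscosity subsolution, $u_-\le v_{\widehat G}\le w_+$, and $w_+$ is the limit of a decreasing sequence of stochastic supersolutions. Hence
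\begin{equation} \label{eq:2.2}
\underline w\le u_-\le v_{\widehat G}\le w_+\le\overline u\quad\text{on }\overline G.
\end{equation}

Filippov's convexity condition reads as follows.
\begin{itemize}
\item[(C)] For each $x\in\overline G$ the set $\{(b(x,a),\sigma\sigma^T(x,a),r):a\in A,\ r\le f(x,a)\}$ is convex.
\end{itemize}

\begin{theorem} \label{th:1}
Under condition {\rm (C)} the following are equivalent:
\begin{itemize}
\item[(a)] the SCR holds;
\item[(b)] on every basis, $u_-=w_+$ in $G$ for the exit set $\overline G$;
\item[(c)] on every basis, the restriction of $v_{\widehat G}$ to $G$ is the same for all exit sets;
\item[(d)] on every basis, this restriction is the same for all exit sets $G\cup F$ with $F\subseteq\partial G$ closed.
\end{itemize}
\end{theorem}

If (C) fails, put $n=d^2+d+2$ and use the controls $(a_1,\dots,a_n,\lambda)\in A^n\times\mathbb R^n$, $|\lambda|=1$. Take the drift $\sum\lambda_j^2b(x,a_j)$, the reward $\sum\lambda_j^2f(x,a_j)$ and the diffusion matrix $(\lambda_1\sigma(x,a_1),\dots,\lambda_n\sigma(x,a_n))$. This problem has the same Hamiltonian and satisfies (C) by Carath\'eodory's theorem. So the SCR is always equivalent to (b)--(d) for the convexified problem.

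\section{The smallest supersolution}
\label{sec:3}
Condition (C) is not used in this section. Fix a basis, a point $x\in\overline G$ and a control. We begin with an interior estimate of a familiar type (cf. \cite{Lio83}, \cite{Swi96}). We prove it because we need it for discontinuous functions and arbitrary filtrations. For a function $w(t,x)$, the last term of $Z_t(w)$ is $e^{-\beta t}w(t,X_t)$.

\begin{lemma} \label{lem:2}
Let $w$ be a bounded lsc viscosity supersolution of $\beta w-w_t-H=0$ in an open set $U\subseteq\mathbb R^{1+d}$. Let $\rho_1\le\rho_2$ be stopping times, bounded on $\Gamma\in\mathscr F_{\rho_1}$. Suppose that on $\Gamma$ the points $(t,X_t)$, $\rho_1\le t\le\rho_2$, lie in a fixed compact set $K\subset U$. Then
$$\E[(Z_{\rho_2}(w)-Z_{\rho_1}(w))\ind_\Gamma]\le0.$$
\end{lemma}
\begin{proof}
We treat time as one more state coordinate and drop it from the notation. Take a compact neighbourhood $K'\subset U$ of $K$ and put
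$$w_\eps(z)=\min_{y\in K'}\bigl[w(y)+|z-y|^2/(2\eps)\bigr].$$
These functions are semiconcave and increase to $w$ on $K'$ as $\eps\downarrow0$. For $z$ near $K$ and small $\eps$, a minimizer $y$ satisfies $|z-y|\le C\sqrt\eps$, is interior to $K'$, and obeys
\begin{equation} \label{eq:3.1}
|z-y|^2/\eps\le4(w_\eps-w_{2\eps})(z).
\end{equation}

By Alexandrov's theorem, at almost every such $z$ the function $w_\eps$ has a second order expansion, with gradient $p=(z-y)/\eps$ and Hessian $P\le\eps^{-1}\mathrm{Id}$. Define a symmetric matrix $Q$ by
$$Qk\cdot k=\max_h\bigl[Ph\cdot h-2|h-k|^2/\eps\bigr].$$
The maximizer $h$ is linear in $k$. With this $h$,
\begin{align*}
w(y+k)&\ge w_\eps(z+h)-|z+h-y-k|^2/(2\eps)\\
&\ge w(y)+p\cdot k+\tfrac12Qk\cdot k+o(|k|^2).
\end{align*}
Hence $H(y,p,Q)\le\beta w(y)\le\beta w_\eps(z)$. Let $z'\in K$, $|z'-z|\le\delta$. The definition of $Q$, applied to the columns of $\sigma$, gives
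$$\Tr(\sigma\sigma^T(z',a)P)\le\Tr(\sigma\sigma^T(y,a)Q)+C|z'-y|^2/\eps.$$
Using (\ref{eq:3.1}), the Lipschitz property of $b$, and a modulus of continuity $\omega$ of $f$ on $K'\times A$, we get
$$H(z',p,P)-\beta w_\eps(z)\le\omega(\delta+C\sqrt\eps)+C\delta^2/\eps+C(w_\eps-w_{2\eps})(z).$$

Average in $z$ against a mollifier $j_\delta(z'-z)$. The function $H$ is convex in $(p,P)$ and increasing in $P$, and the singular part of the Hessian of $w_\eps$ is non-positive. So $\varphi=w_\eps*j_\delta$ satisfies on $K$, for all $a$,
$$f(\cdot,a)+\mathcal L^a\varphi-\beta\varphi\le\omega(\delta+C\sqrt\eps)+C\delta^2/\eps+C(w_\eps-w_{2\eps})*j_\delta.$$
Apply It\^o's formula to $\varphi$. Then let $\delta\to0$ and afterwards $\eps\to0$, using bounded convergence.
\end{proof}

The next lemma is the main step. It shows that no control can take the state out of $\overline G$ before it visits the part of the boundary where a supersolution dominates $g$. That part need not be closed or open, so we reach it by a maximality argument.

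\begin{lemma} \label{lem:3}
Let $w$ be a viscosity supersolution of {\rm(\ref{eq:2.1})} and
$$\widehat G=G\cup\{y\in\partial G:w(y)<g(y)\}.$$
Then $X_\tau\in\partial G\setminus\widehat G$ a.s. on $\{\tau<\infty\}$, and $\E Z_\rho(w)\le w(x)$ for all stopping times $\rho\le\tau$.
\end{lemma}
\begin{proof}
Put $w=+\infty$ outside $\overline G$, so that $w$ is lsc on $\mathbb R^d$. Let $\mathcal T$ be the set of stopping times $\theta$ such that a.s. $X_t\in\widehat G$ for $t<\theta$, and $\E Z_{\rho\wedge\theta}(w)\le w(x)$ for all stopping times $\rho$. It contains $0$. By Fatou's lemma it is closed under increasing limits. Choose $\theta_n\in\mathcal T$ recursively, with $\theta_{n+1}\ge\theta_n$ minimizing $\E e^{-\theta_{n+1}}$ up to $1/n$. The limit $\theta$ is a maximal element of $\mathcal T$. It suffices to show that $X_\theta\notin\widehat G$ a.s. on $\{\theta<\infty\}$, since then $\theta=\tau$.

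Assume the contrary. For every $y\in\widehat G$ there are a rational open ball $B\ni y$ and rationals $c_1<c_2<c_3$ such that $w(y)\le c_1$ and $g>c_3$ on $2B\cap\partial G$. Here $2B$ is the concentric ball of double radius. Note that
\begin{equation} \label{eq:3.2}
2B\cap\{w\le c_3\}\subseteq\widehat G.
\end{equation}
Put $M=\|f\|_\infty+\beta|c_2|+1$ and $\delta=(c_3-c_2)/(4M)$. By countability, for one such choice and some $t_0\in\mathbb R$ the event
$$\Gamma=\{t_0+\delta\le\theta\le t_0+2\delta,\ X_\theta\in B,\ w(X_\theta)\le c_1\}\in\mathscr F_\theta$$
has positive probability.

On $U=(t_0,t_0+4\delta)\times2B$ define
$$\ell(t)=c_3-M(t-t_0)\in(c_2,c_3),\qquad\widetilde w(t,y)=w(y)\wedge\ell(t).$$
The bounded lsc function $\widetilde w$ is a supersolution of $\beta\widetilde w-\widetilde w_t-H=0$ in the whole of $U$. Indeed, let $\varphi$ touch it from below at $(t,y)$. If $\ell(t)\le w(y)$, then $\varphi$ touches the classical supersolution $\ell$. Otherwise $\varphi$ touches $w$, so $\varphi_t=0$, and the differential inequality for $w$ holds at $y$ by (\ref{eq:3.2}).

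On $\Gamma$ put
$$\rho_0=\inf\{t\ge\theta:X_t\notin B\}\wedge(t_0+3\delta),\qquad\theta'=\inf\{t\ge\theta:w(X_t)>c_2\}\wedge\rho_0,$$
and let both times equal $\theta$ off $\Gamma$. The set $\{w\le c_2\}$ is closed. Hence on $\Gamma$, for $\theta\le t\le\theta'$, we have $X_t\in\widehat G$ and $\widetilde w(t,X_t)=w(X_t)$. Lemma \ref{lem:2}, applied to $\theta$ and $(\rho\vee\theta)\wedge\theta'$, shows that $\theta'\in\mathcal T$. By maximality, $\theta'=\theta$ a.s.

Since $\rho_0>\theta$ on $\Gamma$, the open set $\{t>\theta:w(X_t)>c_2\}$ then accumulates at $\theta$ on $\Gamma$. Let $\rho_n$ be the minimum of $\rho_0$ and the first point of this set of the form $\theta+j2^{-n}$. On $\Gamma$ we have $\rho_n\to\theta$ and $\widetilde w(\rho_n,X_{\rho_n})\ge c_2$ for large $n$. By Lemma \ref{lem:2} and Fatou's lemma,
$$0\ge\liminf_{n\to\infty}\E[(Z_{\rho_n}(\widetilde w)-Z_\theta(\widetilde w))\ind_\Gamma]\ge(c_2-c_1)\E[e^{-\beta\theta}\ind_\Gamma]>0,$$
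a contradiction.
\end{proof}

For a general Borel set $S$ the state need not belong to $S$ at the first entrance time. The following lemma deals with this.

\begin{lemma} \label{lem:4}
Let $S\subseteq\partial G$ be Borel and $\widehat G=\overline G\setminus S$. Let $\theta$ be a stopping time such that $X_t\in\overline G$ for $t\le\theta$ and $X_\theta\in S$ on $\{\theta<\infty\}$. Let $w$ be bounded and Borel, and $\eps\ge0$. If $w\ge g-\eps$ on $S$, then
$$J(x,\alpha)\le\sup_{\rho\le\theta}\E Z_\rho(w)+\eps.$$
If $w\le g+\eps$ on $S$, then $J(x,\alpha)\ge\inf_{\rho\le\theta}\E Z_\rho(w)-\eps$.
\end{lemma}
\begin{proof}
We have $\tau=\inf\{t:X_t\in S\}\le\theta$. The optional set
$$\{(t,\omega):\tau\le t\le(\tau+1/n)\wedge\theta,\ X_t\in S\}$$
projects onto $\{\tau<\infty\}$. By the optional section theorem \cite[IV.84]{DelMey78} there is a stopping time $\rho_n\in[\tau,(\tau+1/n)\wedge\theta]$ with $\Prob(\tau<\infty,X_{\rho_n}\notin S)\le1/n$. In the first case $\E Z_{\rho_n}(g)\le\E Z_{\rho_n}(w)+\eps+C/n$, and the left-hand side tends to $J(x,\alpha)$ by the continuity of $g$. The second case is symmetric.
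\end{proof}

\begin{theorem} \label{th:2}
Let $\widehat G_-=G\cup\{y\in\partial G:\underline w(y)<g(y)\}$. For this exit set and every basis,
$$v_{\widehat G_-}=u_-=\underline w\quad\text{on }\overline G.$$
In particular, $v=v_{\widehat G_-}$ is the smallest viscosity solution of {\rm(\ref{eq:2.1})}. It satisfies the DPP:
\begin{equation} \label{eq:3.3}
v(x)=\sup_\alpha\inf_{\rho\le\tau}\E Z_\rho(v)=\sup_\alpha\sup_{\rho\le\tau}\E Z_\rho(v),\quad x\in\overline G.
\end{equation}
Moreover, $v_{G\cup F}\le\underline w+\eps$ for the closed set $F=\{y\in\partial G:\underline w(y)\le g(y)-\eps\}$, $\eps>0$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:3}, $J(x,\alpha)\le\E Z_\tau(\underline w)\le\underline w(x)$ for every control. With (\ref{eq:2.2}) this gives the first assertion. The same lemma bounds the last expression in (\ref{eq:3.3}) by $v(x)$. For a stochastic subsolution $u$ there is a control with $u(x)\le\E Z_\rho(u)\le\E Z_\rho(v)$ for all $\rho\le\tau$. So the middle expression is at least $u_-(x)=v(x)$. For the last assertion apply Lemmas \ref{lem:3} and \ref{lem:4}, taking $S=\partial G\setminus F$ and $\theta$ the exit time from $\widehat G_-$.
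\end{proof}

\section{The largest subsolution}
\label{sec:4}
We first let the controller choose when to stop on the boundary. The approximation by obstacle problems below follows the idea used for optimality principles in \cite{BarPer87}, \cite{Ces06}.

\begin{lemma} \label{lem:5}
Assume {\rm (C)}. Let $u$ be a viscosity subsolution and $x\in\overline G$. On some basis there are a control and a stopping time $\theta$ such that
\begin{equation} \label{eq:4.1}
X_t\in\overline G\ \text{ for }t\le\theta,\quad X_\theta\in\partial G\ \text{ on }\{\theta<\infty\},\quad u(x)\le\E Z_\theta(g).
\end{equation}
\end{lemma}
\begin{proof}
Put
\begin{align*}
f_n(z,a)&=(-n)\vee\sup_{y\in\overline G}[f(y,a)-n|z-y|],\\
g_n(z)&=(-n)\vee\sup_{y\in\partial G}[g(y)-n|z-y|].
\end{align*}
These functions are bounded, continuous, and Lipschitz in $z$. They decrease to $f$ on $\overline G$ and to $g$ on $\partial G$ respectively, and to $-\infty$ elsewhere. Let $H_n$ be the Hamiltonian with $f_n$ in place of $f$. On the Wiener space consider the problem of control and stopping
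$$V_n(z)=\sup_{\alpha,\theta}\E\Bigl[\int_0^\theta e^{-\beta t}f_n(X_t^{z,\alpha},\alpha_t)\,dt+e^{-\beta\theta}g_n(X^{z,\alpha}_\theta)\Bigr].$$
The function $V_n$ is a bounded continuous viscosity solution of $\min\{\beta V-H_n,V-g_n\}=0$ in $\mathbb R^d$. See \cite{Pha98} for a finite horizon; as $\beta>0$, the finite horizon values converge to $V_n$ uniformly.

We claim that $u\le V_n$ on $\overline G$. Otherwise there is $c>0$ such that, for all small $\delta$ and all $\eps$, the maximum of
$$u(y)-V_n(z)-|y-z|^2/(2\eps)-\delta\log(1+|y|^2)$$
over $\overline G\times\mathbb R^d$ is at least $c$. For fixed $\delta$ the maximum points $(y,z)$ stay bounded and $|y-z|^2/\eps\to0$ as $\eps\to0$. If $y\in\partial G$ and $\eps$ is small, then
$$u(y)\ge c+g_n(z)\ge c+g(y)-n|y-z|>g(y).$$
So the differential inequality for $u$ is always available at $y$, also for limiting jets. The theorem on sums \cite[Theorem 3.2]{CraIshLio92} is valid on locally compact sets. Together with $H\le H_n$ on $\overline G$ it gives $\beta c\le C\delta+o(1)$ as $\eps\to0$, which is false for small $\delta$.

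Take $(\alpha^n,\theta_n)$ whose payoff in the $n$-th problem, started at $x$, is at least $u(x)-1/n$. We use the compactness of relaxed controls \cite{ElKHuuJea87}, \cite{HauLep90}. The laws of $(X^{x,\alpha^n},\delta_{\alpha^n_t}(da)\,dt,\theta_n)$, with $\theta_n\in[0,\infty]$, have a limit point, the law of some $(X,\pi_t(da)\,dt,\theta)$. For $\varphi\in C_c^2(\mathbb R^d)$ the process
$$\varphi(X_t)-\int_0^t\int_A\mathcal L^a\varphi(X_s)\,\pi_s(da)\,ds$$
is a martingale in the filtration generated by $X$, $\pi$ and $\theta\wedge t$. The $k$-th payoff is a bounded continuous functional of the triple, and dominates the $n$-th one for $n\ge k$. Hence
$$u(x)\le\E\Bigl[\int_0^\theta e^{-\beta t}\int_Af_k(X_t,a)\,\pi_t(da)\,dt+e^{-\beta\theta}g_k(X_\theta)\Bigr].$$
Let $k\to\infty$. Since $u(x)$ is finite, monotone convergence yields the two constraints in (\ref{eq:4.1}), and the last inequality with $f,g$ in place of $f_k,g_k$.

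By (C) and Filippov's selection lemma there is a progressive $\alpha$ which, up to time $\theta$, reproduces the $\pi_t$-averages of $b$ and $\sigma\sigma^T$ and does not decrease that of $f$. The representation theorem for martingale problems gives, on an extension of the space, a Brownian motion for which $X=X^{x,\alpha}$ up to time $\theta$.
\end{proof}

It remains to replace $\theta$, which depends on $x$ and on the past of the trajectory, by the exit time from a single set.

\begin{theorem} \label{th:3}
Assume {\rm (C)} and let $\widehat G_+=G\cup\{y\in\partial G:\overline u(y)>g(y)\}$. There is a basis on which, for this exit set,
$$v_{\widehat G_+}=w_+=\overline u\quad\text{on }\overline G,$$
and an optimal control exists for every initial point. On this basis $v_{G\cup F}\ge\overline u-\eps$ for the closed set $F=\{y\in\partial G:\overline u(y)\ge g(y)+\eps\}$, $\eps>0$.
\end{theorem}
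\begin{proof}
For each $x\in\overline G$ let $(\alpha^x,\theta^x)$ be given by Lemma \ref{lem:5} with $u=\overline u$. We put all these pairs on one basis by the device of Yamada and Watanabe \cite{YamWat71}. Each pair takes values in the Polish space $L^1(e^{-t}dt;A)\times[0,\infty]$. Let $Q_x(\omega,\cdot)$ be its conditional law given the driving Brownian path $\omega$. On the product space take $W$ with the Wiener law and, given $W$, let the pairs be independent with laws $Q_x(W,\cdot)$.

If an event $\Lambda$ is determined by $\alpha^x|_{[0,t]}$ and $\theta^x\wedge t$, then $Q_x(W,\Lambda)$ is a.s. a function of $W|_{[0,t]}$. The same is true of finite products of such probabilities. Therefore $W$ is a Brownian motion in the filtration generated by $W$ and all the pairs, and in its usual augmentation. By strong uniqueness the law of $(\alpha^x,\theta^x,X^{x,\alpha^x})$ is unchanged. So (\ref{eq:4.1}) holds on this basis for every $x$.

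Consider first the exit set $\overline G$, and stochastic supersolutions $w_n$ decreasing to its envelope $w_+$. Fix $x$, use the control $\alpha^x$ and write $\theta=\theta^x$. For a stopping time $\rho\le\theta$ we have $\E Z_\theta(w_n)\le\E Z_\rho(w_n)\le w_n(x)$. For the first inequality, restart the state at $\rho$ on $\{\rho<\infty,|X_\rho|\le R\}$ and let $R\to\infty$. Letting $n\to\infty$, and using $w_+\ge g$ on $\partial G$ and (\ref{eq:2.2}), we get
$$\overline u(x)\le\E Z_\theta(g)\le\E Z_\theta(w_+)\le\E Z_\rho(w_+)\le w_+(x)\le\overline u(x).$$
Since $x$ is arbitrary, $w_+=\overline u$ on $\overline G$. The chain now shows that
$$\overline u(X_\theta)=g(X_\theta)\ \text{ a.s. on }\{\theta<\infty\},\qquad\E Z_\rho(\overline u)=\overline u(x)\ \text{ for all }\rho\le\theta.$$
Lemma \ref{lem:4} with $S=\partial G\setminus\widehat G_+$ and $\eps=0$ gives $J(x,\alpha^x)\ge\overline u(x)$ for the exit set $\widehat G_+$. By (\ref{eq:2.2}) this proves the first assertion. The choice $S=\partial G\setminus F$ proves the second.
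\end{proof}

\section{The open and the closed domain}
\label{sec:5}
We now show that, for the two customary exit sets, the value function need not solve the HJB equation at all. The example uses a Brownian motion on the circle whose clock starts from $-\infty$. This is the form given by \'Emery and Schachermayer \cite{EmeSch99} to Tsirelson's equation \cite{Tsi75}. A related process appears in a control problem in \cite{CoxRob23}.

\begin{theorem} \label{th:4}
For every $\beta>0$ there is a problem with $f=0$, smooth data and a smooth bounded convex domain $G\subset\mathbb R^6$, satisfying {\rm (C)}, with the following properties.
\begin{itemize}
\item[(i)] On some basis whose filtration is generated by a real Brownian motion, both $v_G$ and $v_{\overline G}$ violate the DPP {\rm(\ref{eq:3.3})}. Their usc and lsc envelopes violate, respectively, the subsolution and supersolution inequalities at points of $G$.
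\item[(ii)] On the filtration generated by $W$, $\sup_{\widehat G}v_{\widehat G}<\overline u$ on a non-empty open subset of $G$.
\end{itemize}
\end{theorem}

Let $\eta(t)=c\exp(-1/t-1/(1-t))$ on $(0,1)$ and $\eta=0$ elsewhere, with $\int\eta=1$. Put $\kappa(t)=e^{2/t}$, $k=\eta\kappa$ and $r=\eta^3$. Products containing $\eta$ are zero outside $(0,1)$. Then $r\kappa'$ is smooth on $\mathbb R$, while $k$ is not square integrable near $0$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

The state is $(s,\xi,z,y)\in\mathbb R\times\mathbb R\times\mathbb C\times\mathbb C$, the motion $W$ is real, and $A$ is the closed unit disc in $\mathbb C$. With $\eta_j=\eta(s-j)$, and with $r$, $\kappa$ evaluated at $s-5$, the equations are
\begin{align*}
ds&=(1+\nu\eta_1\re\alpha)\,dt,\qquad d\xi=\eta_5\chi(\xi)\,dW,\\
dz&=(\eta_2+r'-ir\kappa'\xi)\,\alpha\,dt,\\
dy&=\bigl[\eta_3\alpha-\tfrac12\eta_4^2y-\eta_5\phi+L(\eta_6-2\eta_7+\eta_8)\bigr]dt+i\eta_4y\,dW,
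\end{align*}
where $\nu>0$ is small and
$$\phi=|z|^2+r^2-2r\re(\bar\alpha z)=|z-r\alpha|^2+r^2(1-|\alpha|^2).$$
The control enters only the drift, and affinely, so (C) holds. We call the period when $j\le s\le j+1$ \emph{stage} $j$, and consider initial points $x=(s_0,\xi_0,z_0,y_0)$ in
$$O=\{0<s<1,\ |\xi|<1,\ |z|<1,\ |y|<1\}.$$

The components $\xi,z$ are bounded uniformly in $x\in O$ and $\alpha$. Choose $L$ so that always $0\le\phi\le L-3$. Then $|y|\le L-1$ before stage 6. Let $x'$ denote the five real coordinates other than $\re y$, and choose $R$ with $|x'|<R$ as long as $s\le10$. Put
$$G=\{(\re y)^2+p(|x'|)<L^2\},$$
where $p$ is smooth, convex, zero on $[0,R]$ and positive afterwards. Multiply the coefficients by a smooth compactly supported function equal to $1$ near $\overline G$.

Let $T$ be the time when $s=5$. Only stage 1 has a variable duration, so $T-1$ is also a stopping time. Put $t_*=9/2$. The duration of stage 1 ranges over a short closed interval around $1$, and each value is attained by a constant control. Hence $T=t_*$ is possible exactly when $s_0$ belongs to a certain non-degenerate closed interval $I\subset(0,1)$.

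Stage 4 multiplies $y^*=y_{T-1}$ by $e^{iN}$, where $N$ is centered Gaussian with variance $\int\eta^2$, independent of $\mathscr F_{T-1}$. At the end of stage 5, $\re y$ equals
$$\Delta=\re(y^*e^{iN})-D,\qquad D=\int_0^1\eta(t)\phi_{T+t}\,dt\ge0.$$
In stages 6--8, $\re y$ rises to $\Delta+L$, falls to $\Delta-L$ and returns to $\Delta$. If $\Delta>0$, the state exits through the face $\re y=L$. If $\Delta<0$, it exits through the face $\re y=-L$. If $\Delta=0$, it leaves $G$ on the first face, but stays in $\overline G$ until $s\ge10$.

Let $\mu=\max_{|q|=1}\Prob(\re(qe^{iN})>0)<1$. Put $g=e^{\beta(s-1/2)}h$, where $h$ is smooth, $h=1$ if $\re y=L$ or $s\ge10$, and $h=-\mu/(1-\mu)$ if $\re y=-L$ and $s\le9$. Then
\begin{equation} \label{eq:5.1}
J(x,\alpha)\le\E\Bigl[e^{\beta(t_*-T)}\,\frac{\ind_{\{\Delta\ge0\}}-\mu}{1-\mu}\Bigr]
\end{equation}
for every exit set, with equality for $G$ and $\overline G$.

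To define the basis, take $\zeta$ uniform on the unit circle and independent of $W$, and put
$$\zeta_t=\zeta\exp\Bigl(-i\int_t^\infty k(u-t_*)\,dW_u\Bigr),\quad t>t_*.$$
Let $\mathbb F$ be the usual augmentation of the filtration of $W$ and $(\zeta_t)_{t>t_*}$. Each $\zeta_t$ is independent of $W$, and earlier values are functions of $\zeta_t$ and $W|_{[0,t]}$. So $W$ is an $\mathbb F$-Brownian motion. The next lemma and its coupling proof are essentially from \cite{EmeSch99}.

\begin{lemma} \label{lem:6}
The filtration $\mathbb F$ is generated by a real Brownian motion.
\end{lemma}
\begin{proof}
Write $k_*=k(\cdot-t_*)$ and choose $t_n\downarrow t_*$ with $\int_{t_{n+1}}^{t_n}k_*^2\to\infty$. On $[t_{n+1},t_n]$ put $M_t=\int_{t_{n+1}}^tk_*\,dW$. Let $\rho_n$ be the first time in this interval when $e^{-2iM_t}=\zeta_{t_{n+1}}$, or $t_n$ if there is none. Then $\Prob(\rho_n<t_n)\to1$. Define an $\mathbb F$-Brownian motion by $dB=-dW$ on $\bigcup_n(t_{n+1},\rho_n]$ and $dB=dW$ elsewhere, and put $M'_t=\int_{t_{n+1}}^tk_*\,dB$.

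The time $\rho_n$ is also the first time when $e^{2iM'_t}=\zeta_{t_{n+1}}$, capped at $t_n$. By induction over the intervals, for $t\ge t_n$ the pair $(\zeta_t,W_t-W_{t_n})$ is a measurable function of $\zeta_{t_n}$ and $B|_{[0,t]}$. But $\zeta_{t_n}=\exp(iM'_{t_n})$ on $\{\rho_n<t_n\}$, and $W=B$ on $[0,t_*]$. Hence $(\zeta_t,W_t)$ is a limit in probability of functions of $B|_{[0,t]}$.
\end{proof}

\begin{lemma} \label{lem:7}
For every $x\in O$ and every control, $D>0$ a.s. on $\{T\ne t_*\}$. If the control is adapted to the filtration of $W$, then $D>0$ a.s.
\end{lemma}
\begin{proof}
On $\{D=0\}$ we have $z_{T+t}=r(t)\alpha_{T+t}$ and $|\alpha_{T+t}|=1$ for almost all $t\in(0,1)$. So $z_{T+t}/r(t)$ moves on the unit circle with angular velocity $-\kappa'(t)\xi_{T+t}$. For $0<\eps<\delta<1$ put
$$\Psi_t=\frac{z_{T+t}}{r(t)}e^{i\kappa(t)\xi_{T+t}},\qquad\Theta_\eps=\int_\eps^\delta k(t)\,dW_{T+t}.$$
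Integration by parts gives $\Psi_\delta=\Psi_\eps e^{i\Theta_\eps}$ on the event
$$\Lambda=\{D=0,\ T\ne t_*,\ |\xi|\le1\text{ on }[T,T+\delta]\}.$$
As $|\xi_T|<1$, it suffices to prove that $\Prob(\Lambda)=0$ for each $\delta$. We have
$$\Prob(\Lambda)=\E[V\gamma_\eps e^{i\Theta_\eps}],\qquad V=\ind_\Lambda\overline{\Psi_\delta},\quad\gamma_\eps=\Psi_\eps\ind_{\{|\Psi_\eps|\le1,\ T\ne t_*\}},$$
where $\gamma_\eps$ is $\mathscr F_{T+\eps}$-measurable. We show that this expectation tends to $0$ as $\eps\to0$ for every $V\in L^1(\mathscr F_\infty)$. By density it is enough to take $V=\zeta^n\exp(i\int l\,dW)$ with $n\in\mathbb Z$ and a real $l\in L^2(0,\infty)$.

If $n=0$, then
$$\bigl|\E(Ve^{i\Theta_\eps}|\mathscr F_{T+\eps})\bigr|\le\exp\Bigl(-\frac12\int_\eps^\delta(k(t)+l(T+t))^2dt\Bigr)\to0.$$
Let $n\ne0$. On $\{T>t_*\}$ write $\zeta=\zeta_{T+\eps}\exp(i\int_{T+\eps}^\infty k_*\,dW)$. The same estimate holds there with $l+nk_*$, which is square integrable on $(T,\infty)$, in place of $l$. The event $\{T+\eps<t_*\}$, and on it all factors except $\zeta^n$, depend on $W$ only. So this event contributes zero. Finally, $\Prob(t_*-\eps\le T<t_*)\to0$.

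For a control adapted to the filtration of $W$ only $n=0$ is needed, and the restriction $T\ne t_*$ can be dropped.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:4}]
We show that on the basis constructed above
\begin{equation} \label{eq:5.2}
v_G(x)=v_{\overline G}(x)=\ind_I(s_0),\quad x\in O.
\end{equation}
On $\{T\ne t_*\}\in\mathscr F_{T-1}$, Lemma \ref{lem:7} shows that $\Delta\ge0$ implies $\re(y^*e^{iN})>0$. The latter event has conditional probability at most $\mu$ given $\mathscr F_{T-1}$. So (\ref{eq:5.1}) gives $J(x,\alpha)\le\Prob(T=t_*)\le\ind_I(s_0)$.

For the reverse inequality use a constant control in stage 1. In stage 2 use $\alpha=-z_0$, so that $z_T=0$. In stage 3 the control $\alpha=y^*-y_0$ produces any sufficiently small $y^*$. Take first for $y^*$ a positive multiple of a maximizer in the definition of $\mu$. In stage 5 put
$$\alpha_{T+t}=\ind_{\{t>\eps\}}\exp\Bigl(-i\int_\eps^t\kappa'(u)\xi_{T+u}\,du\Bigr),\quad\eps<1/2.$$
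Then $z_{T+t}=r(t)\alpha_{T+t}-r(\eps)$ for $t>\eps$, and $D\le r(\eps)^2$. Letting $\eps\to0$, we see that both values are non-negative. If $s_0\in I$, arrange instead $T=t_*$ and $y^*=0$, and put
$$\alpha_{T+t}=\zeta_{T+t}\exp\Bigl(-i\kappa(t)\xi_{T+t}+i\int_0^tk(u)(\chi(\xi_{T+u})-1)\,dW_{T+u}\Bigr).$$
The integral exists, since its integrand vanishes near $u=0$. This control has modulus $1$ and angular velocity $-\kappa'\xi$. Hence $z=r\alpha$ in stage 5, $D=\Delta=0$ and $J=1$. This proves (\ref{eq:5.2}).

In $O$ the state moves with unit speed in the direction $s$, and the equation is $\beta v-v_s=0$. For $s_0$ interior to $I$, a constant test function violates the subsolution inequality. At the same points $\E Z_\rho(v)=e^{-\beta\rho}<1$ for a small constant $\rho>0$ and all controls, so (\ref{eq:3.3}) fails. If $s_0$ is the left endpoint of $I$, the test function $s-s_0$ violates the supersolution inequality. With Lemma \ref{lem:6} this proves (i).

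On the filtration of $W$, Lemma \ref{lem:7} and (\ref{eq:5.1}) give $v_{\widehat G}\le0$ in $O$ for all exit sets. On the other hand, $\overline u(x)\ge\ind_I(s_0)$ by (\ref{eq:5.2}) and (\ref{eq:2.2}). This proves (ii).
\end{proof}

\section{Proof of Theorem \ref{th:1} and final remarks}
\label{sec:6}
\begin{proof}[Proof of Theorem \ref{th:1}]
The SCR means that $\overline u\le\underline w$ in $G$, so (a) implies (b) by (\ref{eq:2.2}). A stochastic sub- or supersolution for $\overline G$ is one for every exit set. Hence all $v_{\widehat G}$ lie between the two envelopes for $\overline G$, and (b) implies (c). Clearly, (c) implies (d). If (d) holds, then Theorems \ref{th:2} and \ref{th:3}, both applied on the basis of the latter, give $\overline u-\eps\le\underline w+\eps$ in $G$ for all $\eps>0$. This is (a).
\end{proof}

Two examples with $\sigma=0$ show the limits of Theorem \ref{th:1}. In both, $\psi(t)=\operatorname{dist}(t,[0,1])\wedge1$.

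\emph{Condition {\rm (C)} cannot be omitted.} Let $G=\{x\in\mathbb R^3:x_3<0\}$, $A=\{-1,1\}$ and
$$b=\bigl(1,\ a,\ (x_2^2\wedge1)+\psi(x_1)\bigr),\quad f=1,\quad g=0.$$
Since $x_2$ cannot vanish on a time interval, $x_3$ is strictly increasing. So $\tau$ does not depend on $\widehat G$, and (c) holds. From $(-1,0,-1/2)$ we have $\tau\le1$ for all controls. From $(-1,0,-1/2-\eps)$ fast switching gives $\tau\ge2$. Thus the value is discontinuous in $G$, which by (\ref{eq:2.2}) excludes the SCR.

\emph{It is not enough to compare $G$ with $\overline G$, even for all rewards.} Let $G=\{x\in\mathbb R^2:x_2>0\}$, $A=[-1,1]^2$ and $b=(a_1,a_2\psi(x_1))$. A trajectory starting in $G$ can leave $G$ or $\overline G$ only through $\Sigma=\{x_2=0,\ x_1\notin(0,1)\}$. Take any trajectory from $G$ which stays in $\overline G$ and either ends in $\Sigma$ or never ends. Setting $a_2=0$ when $0<x_2\le\eps$ replaces $x_2$ by $x_2\vee\eps$. From the new endpoint, if there is one, move horizontally for a time $\delta$ into $\{\psi>0\}$, and then straight down. The new trajectory leaves $G$ and $\overline G$ simultaneously. Its payoff tends to the original one as $\eps\to0$ and then $\delta\to0$. Hence $v_G=v_{\overline G}$ in $G$ for all $f$ and $g$.

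Now take $f=0$ and $g\ge0$ vanishing on $\Sigma$, with $g(1/2,0)>0$. Then $v_G=v_{\overline G}=0$ in $G$. But the point $(1/2,0)$ can be reached within $\overline G$ from everywhere. So $v_{\widehat G}>0$ throughout $G$ for $\widehat G=\overline G\setminus\{(1/2,0)\}$, and the SCR fails.

When the control acts only in the directions of the noise, the two extreme exit sets do suffice, and the criterion involves only an uncontrolled diffusion.

\begin{theorem} \label{th:5}
Suppose in addition that $\sigma=\sigma(x)$ and $b(x,a)=b_0(x)+\sigma(x)b_1(x,a)$, with $b_0$ Lipschitz and $b_1$ bounded and continuous. Let $Y^x$ be the diffusion with coefficients $b_0,\sigma$ started at $x$. The SCR holds for all bounded continuous $f,g$ if and only if, for every $x\in G$, the exit times $\tau_G$ and $\tau_{\overline G}$ of $Y^x$ coincide a.s.
\end{theorem}
\begin{proof}
Taking convex combinations of $(b_1,f)$ preserves the Hamiltonian and the form of the dynamics, so we may assume (C). By Girsanov's theorem, on any finite interval $[0,T]$ the process $X^{x,\alpha}$ has the law of $Y^x$ under an equivalent measure. Its density is bounded in $L^2$ uniformly in $\alpha$. If the exit times of $Y^x$ coincide, then so do those of $X^{x,\alpha}$, and condition (c) of Theorem \ref{th:1} holds.

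Otherwise, for some $x\in G$ and $\delta,T>0$, the event $\{\tau_G+\delta<\tau_{\overline G}\wedge T\}$ has positive probability for $Y^x$. By the Cauchy-Schwarz inequality its probability for $X^{x,\alpha}$ is bounded away from zero uniformly in $\alpha$. For $f=1$, $g=0$ this gives $v_{\overline G}(x)>v_G(x)$, and the SCR fails.
\end{proof}

If $Y$ is a Brownian motion, the condition says that almost every boundary point, with respect to harmonic measure, is regular for $\mathbb R^d\setminus\overline G$. This is Keldysh's condition \cite{Kel41} for the stability of the classical Dirichlet problem inside $G$. It holds, for instance, in every planar Jordan domain.

Finally, it is noted in \cite[Section 5]{Rok14} that the argument given there does not show that, under the SCR, $v_{\widehat G}$ satisfies the boundary condition in the viscosity sense. For a general basis and exit set it need not. Add to the system of Section \ref{sec:5} a coordinate $\lambda$ with $d\lambda=0$. Take the domain $G'=\mathbb R^6\times(0,\infty)$ and the exit set $G'\cup(G\times\{0\})$. Extend $g$ from $\partial G$ to a bounded continuous function on $\partial G'=\mathbb R^6\times\{0\}$ which vanishes on $O\times\{0\}$.

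Testing with $\pm\delta(\lambda+1/\lambda+|x|^2)$ shows that in $G'$ all subsolutions are non-positive and all supersolutions are non-negative. So the SCR holds. On the basis of Section \ref{sec:5} the value is $0$ in $G'$ and is given by (\ref{eq:5.2}) on $O\times\{0\}$. At a point of $O\times\{0\}$ with $s_0$ interior to $I$, its usc envelope has a local maximum equal to $1>g$. A constant test function violates the subsolution condition there.

\end{document}
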